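# The Statistical Price of Testing Fairness and Utility Together: Sharp Worst-Case Rates for Wasserstein Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Tan, Blanchet and Qin test whether a known policy satisfies both $\epsilon$-approximate strong demographic parity and a utility threshold. Their statistic is the sample size $N$ times the squared Wasserstein distance from the sample to the null. We determine how large this squared distance can be under the null, uniformly over continuous policies and utilities. Suppose that the covariates have a density between $1/2$ and $2$ on $[0,1]^d$, with $d\ge3$, and that $\epsilon\in(0,1/20]$ is fixed. Either constraint alone gives order at most $1/N$. With both constraints, under the feasibility assumption of Chen et al., the worst-case order is exactly
$$N^{-\gamma_d},\qquad \gamma_d=1-\frac{(d-2)^2}{d(3d-2)},$$
and $\gamma_d$ decreases to $2/3$. We also find the sharp dependence on the distance of the thresholds from the fairness–utility frontier, on which the worst-case order is $N^{-2/d}$. In the worst case, no test detects alternatives whose squared distance to the null is smaller than these rates by more than a factor of order $\log^2N$. The examples that attain the lower bounds are smooth and depend on $N$.

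## 1. Introduction

An auditor of a lending or treatment policy usually has two requirements. The policy should treat protected groups nearly alike, and it should deliver enough utility. The conflict between these requirements is well known in the design of policies. This paper shows that it also makes policies harder to audit.

Chen et al. (2025) combine the requirements in one null hypothesis and project the empirical covariate distribution onto it in Wasserstein distance. They calibrate the squared projection distance at the scale $1/N$ and offer the test as a black-box procedure. They leave open the refinement of their bound and the study of the Pareto frontier of the two thresholds.

A black-box guarantee should hold uniformly over the policy and the utility. There is reason to hope that the scale $1/N$ does. The fairness constraint compares two one-dimensional laws and has a positive tolerance, and the utility constraint adds one linear inequality. We show that in dimension $d\ge3$ this one inequality changes the exponent, and we find the new exponent.

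### 1.1. Overview of the Results

Say that the thresholds have *slack* $\sigma$ if some covariate law still meets both after the fairness tolerance is lowered from $\epsilon$ to $\epsilon-\sigma$. The feasibility assumption of Chen et al. gives slack $\sigma=\epsilon$. On the frontier, only $\sigma=0$ is available. Our rate is
$$\rho=\rho_N(\sigma):=\min\Big\{N^{-2/d},\ \big(N^{d-1}\sigma^{d-2}\big)^{-\frac{2(d+2)}{d(3d-2)}}\Big\}.\tag{1}$$
For fixed $\sigma>0$ it has order $N^{-\gamma_d}$. For example, $\gamma_3=20/21$, $\gamma_4=9/10$ and $\gamma_6=5/6$. For $\sigma\le N^{-d/(d+2)}$ it equals $N^{-2/d}$.

The following heuristic explains (1). Two scores can encode $K$ separate balance conditions in $K$ small cubes. Sampling noise then raises the disparity by about $(KN)^{-1/2}$. Removing this noise cube by cube costs $K^{1-2/d}/N$. Without a utility constraint, it is cheaper to lower the disparity somewhere else. A utility constraint can block every such move except one, which sends mass $q=(KN)^{-1/2}/\sigma$ to a small neighborhood of a single point, at cost $q^{1+2/d}$. The worst $K\le N$ gives (1).

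Our contributions are as follows. All concern $d\ge3$ and covariate densities between $1/2$ and $2$ on the unit cube. The lower bounds also require $N$ large and $1/N\le\epsilon\le1/20$.

1. Under the null, the squared projection distance is $O_P(\rho)$, uniformly over continuous scores and utilities with slack $\sigma$ (Theorem 3.1).
2. Smooth examples with uniform covariates attain this order, with no logarithmic loss (Theorem 3.2).
3. The minimax squared separation over all tests lies between constant multiples of $\rho/\log^2N$ and $\rho$ (Theorem 3.3).
4. For fixed $\epsilon$, either constraint alone gives $O_P(1/N)$ uniformly (Theorem 3.4).

### 1.2. Related Work

Wasserstein projection inference is due to Blanchet, Kang and Murthy (2019). Taskesen et al. (2021) and Si et al. (2021) applied it to fairness, and Lin et al. (2024) give higher-order expansions for finitely many moment conditions. Si et al. (2020) prove duality for infinitely many conditions and obtain parametric rates for certain classes. The closest work is Chen et al. (2025), whose criterion relaxes that of Jiang et al. (2020). These papers hold the constraint functions fixed as $N$ grows. The obvious uniform bound, the squared distance from the sample to the true law, has order at least $N^{-2/d}$ (Dudley, 1969; Weed and Bach, 2019).

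Our lower bound for arbitrary tests uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Liang (2019) and Niles-Weed and Rigollet (2022) used this method for estimating Wasserstein distances. Canonne et al. (2022) and Kania et al. (2025) used it for tolerant testing. The staircase in our example resembles the inner functions in Kolmogorov's superposition theorem.

The upper bound borrows several tools. Infimal convolution preserves uniform entropy, as exploited by Hundrieser, Staudt and Munk (2024), and its link with functional inequalities is developed by Bobkov, Gentil and Ledoux (2001). We also use the midpoint parametrization of monotone maps (Minty, 1962) and an $L^\infty$–$L^2$ displacement bound of the kind in Bouchitté, Jimenez and Rajesh (2007) and Goldman and Otto (2020). We prove the versions that we need.

### 1.3. Notations

Throughout, $d\ge3$ and $\mathcal X=[0,1]^d$. The positive constants $c,C,N_0$ depend only on $d$ unless stated otherwise, and may change from line to line. We write $Qf=\int f\,dQ$. The Euclidean norm is $|\cdot|$, and $B(x,h)$ is a Euclidean ball. Integrals and $L^p$ norms with no measure indicated use Lebesgue measure on $\mathcal X$. The empirical law of $N$ independent draws from $P$ is $\hat P_N$.

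## 2. Problem Setup and Preliminaries

Each observation consists of covariates $X\in\mathcal X$, a sensitive attribute $S\in\{0,1\}$, a treatment $W\in\{0,1\}$ and an outcome $Y=Y(W)$. The policy is given by the scores $\pi_a(x)=\mathbb P(W=1\mid X=x,S=a)$. The unknown is the law $P$ of $X$. Let $\mathcal D$ be the set of laws on $\mathcal X$ with a density between $1/2$ and $2$.

### 2.1. Utility

Put $m_w(x,a)=\mathbb E[Y(w)\mid X=x,S=a]$ and $p_a(x)=\mathbb P(S=a\mid X=x)$. Under unconfoundedness the expected utility is $PM$, where
$$M(x)=\sum_{a}p_a(x)\{m_1(x,a)\pi_a(x)+m_0(x,a)(1-\pi_a(x))\}.$$
Given the scores, every $M$ with values in $[1/4,3/4]$ arises from an unconfounded model with outcomes in $[0,1]$. It suffices to take
$$p_a=\tfrac12,\qquad Y(w)=M(X)+\tfrac14\{w-\pi_S(X)\}.\tag{2}$$

### 2.2. Optimal Transport and Wasserstein Distance

Let $\mathcal W_2^2(\mu,Q)$ be the minimum of $\mathbb E|X-X'|^2$ over couplings of $\mu$ and $Q$. For a continuous function $u$ on $\mathcal X$, define
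$$Hu(x)=\min_{y\in\mathcal X}\{u(y)+|x-y|^2\}.$$
The map $H$ is concave, commutes with adding constants, and is $1$-Lipschitz in the supremum norm. Also $Hu\le u$.

### 2.3. Approximate Strong Demographic Parity

Following Chen et al., the disparity of the policy under a covariate law $Q$ is
$$\Delta(Q)=\int_0^1|Q(\pi_1>\tau)-Q(\pi_0>\tau)|\,d\tau=\max_{\operatorname{Lip}(f)\le1}Q(f\circ\pi_1-f\circ\pi_0).\tag{3}$$
The second equality follows by writing $f$ as the integral of $f'$. The $\epsilon$-approximate criterion is $\Delta(Q)\le\epsilon$.

**Definition 2.1.** An *audit* consists of continuous scores $\pi_0,\pi_1:\mathcal X\to[0,1]$, a continuous utility $M:\mathcal X\to\mathbb R$, and thresholds $r\in\mathbb R$ and $\epsilon\in(0,1]$. All are known to the auditor. An audit is *smooth* if $\pi_0,\pi_1,M$ are $C^\infty$, take values in $[1/4,3/4]$, and have gradients bounded by a fixed, sufficiently large constant depending only on $d$.

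## 3. Limits of Testing Utility-Constrained Fairness

The null hypothesis is $P\in\mathcal F_{r,\epsilon}$. The null set and the squared projection distance are
$$\mathcal F_{r,\epsilon}=\{Q:\ QM\ge r,\ \Delta(Q)\le\epsilon\},\qquad \mathcal R(\mu)=\inf_{Q\in\mathcal F_{r,\epsilon}}\mathcal W_2^2(\mu,Q),\tag{P}$$
where $Q$ ranges over all laws on $\mathcal X$. This is problem (P) of Chen et al.

**Definition 3.1.** An audit has *slack* $\sigma\in[0,\epsilon]$ if $\mathcal F_{r,\epsilon-\sigma}\ne\emptyset$.

Assumption 3.2 of Chen et al. is that
$$\pi_1(x_0)=\pi_0(x_0)\ \text{ and }\ M(x_0)\ge r\quad\text{for some }x_0\in\mathcal X.\tag{F}$$
The point mass at $x_0$ then gives slack $\epsilon$.

### 3.1. Strong Duality

For $\lambda\ge0$, let $\mathcal U_\lambda$ be the convex set of functions
$$u=f\circ\pi_1-f\circ\pi_0-\alpha\epsilon+\lambda(r-M),\qquad \alpha\ge0,\quad f(0)=0,\quad\operatorname{Lip}(f)\le\alpha.\tag{4}$$
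Their union $\mathcal U$ is a convex cone. The following duality is standard (compare Si et al., 2020).

**Proposition 3.1 (Strong Duality).** For every audit and every law $\mu$ on $\mathcal X$,
$$\mathcal R(\mu)=\sup_{u\in\mathcal U}\mu(Hu).$$

**Remark 3.1.** The dual in Theorem 3.1 of Chen et al. has only two scalar variables. Its derivation uses the identity $\Delta(Q)=Q|\pi_1-\pi_0|$, which holds when $\pi_1-\pi_0$ has constant sign but fails in general. For $\pi_1=x_1$, $\pi_0=1-x_1$ and uniform $Q$, the two sides are $0$ and $1/2$. We study (P) as defined, and so we need the function $f$ in (4).

### 3.2. Rates for the Projection Distance

**Theorem 3.1 (Uniform Upper Bound).** For every audit with slack $\sigma$, every $P\in\mathcal D\cap\mathcal F_{r,\epsilon}$, every $N\ge1$ and every $z>0$,
$$\mathbb P\{\mathcal R(\hat P_N)>z\,\rho_N(\sigma)\}\le Cz^{-1/2}.$$

This requires no differentiability or nondegeneracy. The next theorem shows that it is sharp.

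**Theorem 3.2 (Matching Lower Bound).** Let $N\ge N_0$, $1/N\le\epsilon\le1/20$ and $0\le\sigma\le\epsilon$. There is a smooth audit with tolerance $\epsilon$ and slack $\sigma$ for which the uniform law $P$ is in the null and
$$\mathbb P\{\mathcal R(\hat P_N)\ge c\,\rho_N(\sigma)\}\ge1-CN^{-c}.$$
If $\sigma=\epsilon$, the audit satisfies (F).

Thus, for fixed $\epsilon\le1/20$ and a fixed level, the smallest critical value for $N\mathcal R(\hat P_N)$ that is valid for all audits satisfying (F) and all null laws in $\mathcal D$ has exact order $N^{(d-2)^2/(d(3d-2))}$.

**Remark 3.2.** The audit in Theorem 3.2 depends on $N$, and for fixed positive slack it must. For one fixed audit with $\sigma>0$ and $P\in\mathcal D\cap\mathcal F_{r,\epsilon}$, we have $N\mathcal R(\hat P_N)=O_P(1)$, with a constant depending on the audit (Appendix A.3).

### 3.3. Lower Bounds for Arbitrary Tests

One might hope to avoid the loss by calibrating each audit separately, or by using a different statistic. Neither gains more than a logarithmic factor.

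**Theorem 3.3 (Minimax Separation).**

(i) For each $\eta\in(0,1)$ there is $z=z(d,\eta)$ with the following property. For every audit with slack $\sigma$, the test that rejects when $\mathcal R(\hat P_N)>z\rho$ errs with probability at most $\eta$ at every $P\in\mathcal D$ such that $P\in\mathcal F_{r,\epsilon}$ or $\mathcal R(P)\ge8z\rho$.

(ii) Let $N,\epsilon,\sigma$ be as in Theorem 3.2. There is a smooth audit with tolerance $\epsilon$ and slack $\sigma$, satisfying (F) if $\sigma=\epsilon$, such that every test $T$ with values in $[0,1]$ obeys
$$\sup_{P\in\mathcal D\cap\mathcal F_{r,\epsilon}}\mathbb E_PT+\sup_{P\in\mathcal D:\ \mathcal R(P)\ge c\rho/\log^2N}\mathbb E_P(1-T)\ge1-CN^{-c}.$$
The test may depend on the audit and on all the data $(X_i,S_i,W_i,Y_i)_{i\le N}$ from model (2).

### 3.4. One Constraint at a Time

Let $\mathcal R^{\rm util}$ and $\mathcal R^{\rm fair}$ be the squared distances to $\{Q:QM\ge r\}$ and $\{Q:\Delta(Q)\le\epsilon\}$.

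**Theorem 3.4 (Uniform Parametric Rates).** Consider any audit, and let $P\in\mathcal D$, $N\ge1$ and $z>0$.

(i) If $PM\ge r$, then $\mathbb P\{N\mathcal R^{\rm util}(\hat P_N)>z\}\le Cz^{-1/3}$.

(ii) If $\Delta(P)\le\epsilon$, then $\mathbb P\{N\epsilon^2\mathcal R^{\rm fair}(\hat P_N)>z\}\le Cz^{-1/3}$.

The loss in the exponent therefore comes from imposing both constraints.

## 4. A Worst-Case Audit

The construction has five parameters: an even integer $n\ge2$, numbers $0\le\sigma\le\epsilon\le1/20$, a mass $q\in(0,1]$, and a budget $G_0\ge0$. Put $\delta=n^{-d}/8$ and $\epsilon'=\epsilon-\delta G_0$. We require $\epsilon'\ge0$.

### 4.1. The Policy

Fix a smooth nondecreasing function $\psi$ with $\psi(y+1)=\psi(y)+1$ and $\psi=0$ on $[0,3/4]$. Define the staircase
$$\Lambda(x)=\frac14+\frac18\sum_{j=1}^dn^{-j}\psi(nx_j)\in[1/4,1/2].$$
Let $k$ range over the $J=n^d/2$ indices in $\{0,\dots,n-1\}^d$ with $k_1<n/2$. On the cube $I_k=(k+[0,3/4]^d)/n$, the staircase has a constant value $t_k$. These values run through $1/4+i\delta$ for $0\le i<J$. On $\{x_1\ge1/2\}$ we have $\Lambda\ge1/4+J\delta$.

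Fix disjoint balls $B_0,B_1\subset(0,3/4)^d$ of equal radius. Fix a nonzero smooth function $\varphi_0:\mathbb R^d\to[0,1]$ supported in $B_0$, and let $\varphi_1$ be its translate to $B_1$. Put $\varphi_{k,a}(x)=\varphi_a(nx-k)$ and $B_{k,a}=(k+B_a)/n$. Finally, fix a smooth function $b$ of $x_1$ with $0\le b\le5$, $\int b=1$, and $b=0$ for $x_1\le1/2$. The scores are
$$\pi_0=\Lambda+\delta\sum_k\varphi_{k,0},\qquad\pi_1=\Lambda+\delta\sum_k\varphi_{k,1}+\epsilon'b.$$

### 4.2. The Utility

Choose a point $x_0$ with first coordinate at least $1/2$ such that $\epsilon'b(x_0)=(\epsilon'-\sigma)_+$. Choose $\ell=cq^{1/d}$ so that a ball of radius $2\ell$ has volume $q/4$. Let $\phi:\mathbb R^d\to[0,1]$ be smooth and supported in $B(x_0,\ell)$, with $\phi(x_0)=1$. Set
$$r=\tfrac12,\qquad M=\tfrac12+\kappa\{\epsilon'(b-1)+\sigma\phi\},$$
where $\kappa>0$ is small. Away from $x_0$, a decrease in the disparity caused by $b$ also decreases utility.

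Measure the imbalance within the cubes by $G(Q)=\sum_k|Q(\varphi_{k,1}-\varphi_{k,0})|$.

**Lemma 4.1.**

(i) For $\kappa$ small enough, the audit is smooth. It has slack $\sigma$, and it satisfies (F) if $\sigma=\epsilon$.

(ii) For every law $Q$,
$$\Delta(Q)=\epsilon'Qb+\delta\sum_k\int_0^1|Q(\varphi_{k,1}>y)-Q(\varphi_{k,0}>y)|\,dy\ \ge\ \epsilon'Qb+\delta G(Q).$$

(iii) Suppose that $\zeta>0$ and $\sigma q\le\delta\zeta$. If $G(\mu)\ge G_0+2\zeta$ and $\mu(B(x_0,2\ell))\le q/2$, then
$$\mathcal R(\mu)\ge c\min\{\zeta^2/n^2,\ q^{1+2/d}\}.$$

## 5. Discussion

In our setting the projection statistic is nearly minimax once it is calibrated at the scale (1). For fixed $\epsilon$, testing the two requirements separately is parametric, but it answers a weaker question: a law can be close to each constraint set and much farther from their intersection.

Our examples use a nearly flat utility with a narrow peak. Bounds on the derivatives of $M$ cannot exclude this, because multiplying $M-r$ by a positive constant leaves the null unchanged. Appendix B shows that bounding any fixed number of derivatives of the scores does not restore the rate $1/N$ either.

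We have not closed the factor $\log^2N$ in Theorem 3.3, and our constants are not explicit. Estimated scores, densities that vanish, and the computation of (P) are outside the scope of these results.

## Appendix A. Proofs

### A.1. Proof of Strong Duality

By (3), $\sup_{u\in\mathcal U}Qu$ is $0$ if $Q\in\mathcal F_{r,\epsilon}$ and $+\infty$ otherwise. Hence
$$\mathcal R(\mu)=\inf_{(X,X'):\,X\sim\mu}\ \sup_{u\in\mathcal U}\mathbb E\{|X-X'|^2+u(X')\}.$$
The couplings form a weakly compact convex set, $\mathcal U$ is convex, and the objective is affine and continuous in each argument. Sion's minimax theorem exchanges the infimum and the supremum. A measurable choice of minimizers shows that the inner infimum is then $\mu(Hu)$. ∎

### A.2. Useful Lemmas

We first record the arithmetic of the rate. Put
$$K=\min\big\{N,\ (N^{d-2}\sigma^{-2(d+2)})^{1/(3d-2)}\big\},\qquad s=(KN)^{-1/2}.$$
Then $K\ge N^{(d-2)/(3d-2)}$, and $K<N$ exactly when $\sigma>N^{-d/(d+2)}$. Substitution gives
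$$\rho=K^{1-2/d}/N\ge1/N,\qquad s=\max\{1/N,\ \sigma\rho^{d/(d+2)}\}.\tag{5}$$
In particular, $s=\sigma\rho^{d/(d+2)}$ when $K<N$.

For continuous $u$, write $v=Hu$. Choose a Borel minimizer $y(x)$ in the definition of $v(x)$, and put $g(x)=|x-y(x)|$. The function $v$ is Lipschitz, and $|\nabla v|=2g$ almost everywhere. Adding the optimality inequalities at $x$ and $x'$ gives
$$\langle x-x',\,y(x)-y(x')\rangle\ge0.\tag{6}$$

**Lemma A.1.** Let $u$ be continuous.

(a) $\int g^2\le2^{d+1}\int(u-v)$.

(b) For $x\in\mathcal X$ and $0<h\le1$, we have $g(x)\le5h+Ch^{-d/2}\|g\|_{L^2(B(x,2h)\cap\mathcal X)}$.

*Proof.* (a) Let $z(x)=(x+y(x))/2$. Then $v(z)\le u(y)+g^2/4$, while $u(z)+g^2/4\ge v(x)=u(y)+g^2$. Hence $(u-v)(z(x))\ge g(x)^2/2$. By (6), $|x-x'|\le2|z(x)-z(x')|$. The image of Lebesgue measure under $z$ therefore has density at most $2^d$. Integrate, using $u-v\ge0$.

(b) We may assume that $g(x)>h$. Put $e=(y(x)-x)/g(x)$. Since $x+he\in\mathcal X$, the set $E=B(x+he,h/2)\cap\mathcal X$ has volume at least $ch^d$. For $x'\in E$ we have $\langle x'-x,e\rangle\ge h/2$ and $|x'-x|\le3h/2$. By (6),
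$$\tfrac32h\,g(x')\ge\langle x'-x,y(x')-x'\rangle\ge\langle x'-x,y(x)-x\rangle-|x'-x|^2\ge\tfrac12h\,g(x)-\tfrac94h^2.$$
Thus $g(x)\le3g(x')+5h$. Average over $E$ and apply Cauchy–Schwarz. ∎

**Lemma A.2.** Let $P\in\mathcal D$ and $0<t\le3d$. If $u$ is continuous, $Pu\le0$ and $Pv\ge-t$, then
$$\int g^2\le Ct,\qquad\|v\|_{L^{2d/(d-2)}}\le C\sqrt t,\qquad\min u\ge-Ct^{2/(d+2)}.$$

*Proof.* We have $\int(u-v)\le2P(u-v)\le2t$, so Lemma A.1(a) gives the first bound. The Sobolev–Poincaré inequality on the cube and $|Pv|\le t$ give the second.

Let $\omega=-\min u\ge0$. Within distance $\sqrt{\omega/2}$ of a minimizer of $u$, we have $v\le-\omega/2$. This region has volume at least $c\min(\omega,1)^{d/2}$. The second bound now gives $\omega\min(\omega,1)^{(d-2)/4}\le C\sqrt t$, which implies the third. ∎

**Lemma A.3** (van der Vaart and Wellner, 1996, Lemma 3.4.2). Suppose that every $F$ in a class of measurable functions satisfies $PF^2<\varrho^2$ and $\|F\|_\infty\le\kappa$. Let $\mathcal J=\int_0^\varrho\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$, where $N_{[\,]}$ is the $L^2(P)$ bracketing number of the class. Then
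$$\mathbb E\sup_F|(\hat P_N-P)F|\le C\Big(\frac{\mathcal J}{\sqrt N}+\frac{\kappa\mathcal J^2}{\varrho^2N}\Big).$$

The classes used below are separable in the supremum norm, so their suprema are measurable.

**Lemma A.4** (Cai and Low, 2011, Lemma 1, with Bernstein's bound for polynomial approximation of $|\xi|$). For every even $L\ge2$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy $\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0\ge c/L$.

### A.3. Proof of Theorem 3.1

Write $\Psi(u)=P(Hu)$ and $\hat\Psi(u)=\hat P_N(Hu)$. Under the null, $\Psi(u)\le Pu\le0$ on $\mathcal U$. Choose $h=2^{-j}$ with $K\le h^{-d}<2^dK$, and put $\beta=h^{2-d}/N$. By (5), $\rho\le\beta\le C\rho$.

For $\lambda\ge0$ and $\beta\le t\le3d$, let $\mathcal B(\lambda,t)=\{u\in\mathcal U_\lambda:\Psi(u)\ge-t\}$. Steps 1–4 prove that
$$\mathbb E\sup_{u\in\mathcal B(\lambda,t)}|\hat\Psi(u)-\Psi(u)|\le C\sqrt{t\beta}.\tag{7}$$
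Lemma A.2 applies to every $u$ in this set.

**Step 1: the slack bounds the Lipschitz constant.** Suppose that $K<N$, and take $Q_0\in\mathcal F_{r,\epsilon-\sigma}$. For $u\in\mathcal B(\lambda,t)$ written as in (4), we have $\min u\le Q_0u\le-\alpha\sigma$. Using Lemma A.2, then $t\ge\rho$, then (5), we obtain
$$\alpha\le\frac{Ct^{2/(d+2)}}\sigma\le C\sqrt t\,\frac{\rho^{2/(d+2)-1/2}}{\sigma}=C\sqrt t\,\frac{\sqrt\rho}{s}=C\sqrt t\,K^{1-1/d}\le Ch^{1-d}\sqrt t.\tag{8}$$

**Step 2: coarse scales.** Let $\Pi_l$ be conditional expectation under $P$ given the dyadic cubes $I$ of side $2^{-l}$. If $F$ is constant on these cubes, Cauchy–Schwarz gives
$$|(\hat P_N-P)F|\le\|F\|_{L^2(P)}\chi_l,\qquad\chi_l^2=\sum_I\frac{(\hat P_N(I)-P(I))^2}{P(I)},\qquad\mathbb E\chi_l^2\le\frac{2^{ld}}N.\tag{9}$$
The Poincaré inequality on each cube gives $\|v-\Pi_lv\|_{L^2(P)}\le C2^{-l}\sqrt t$. Apply (9) to the differences $\Pi_lv-\Pi_{l-1}v$. Since $\Pi_0v$ is constant and $d\ge3$,
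$$\mathbb E\sup|(\hat P_N-P)\Pi_jv|\le C\sqrt{t/N}\sum_{l=1}^j2^{l(d/2-1)}\le C\sqrt{t\beta}.$$

**Step 3: cubes with large oscillation.** Put $\bar v=v-\Pi_jv$. For a dyadic cube $I$ of side $h$, let $I^*$ be its $2h$-neighborhood in $\mathcal X$. Lemma A.1(b) shows that on $I$,
$$|\bar v|\le\operatorname{osc}_Iv\le C_1h^2+e_I,\qquad e_I=Ch^{1-d/2}\|g\|_{L^2(I^*)}.$$
The sets $I^*$ have bounded overlap, so $\sum_IP(I)e_I^2\le Ch^2t$.

Let $\kappa=2C_1h^2\sqrt{t/\beta}$, and let $\tilde v$ be $\bar v$ clipped to $[-\kappa,\kappa]$. As $\kappa\ge2C_1h^2$,
$$|\bar v-\tilde v|\le e:=\sum_{I:\,e_I>\kappa/2}e_I\mathbf 1_I,\qquad Pe\le\frac{2Pe^2}\kappa\le C\sqrt{t\beta}.$$
By (9),
$$|(\hat P_N-P)(\bar v-\tilde v)|\le(\hat P_N+P)e\le2Pe+Ch\sqrt t\,\chi_j.$$
The expected supremum of this term is at most $C\sqrt{t\beta}$.

**Step 4: the clipped part.** If $K=N$, then $h^2\le\beta$, and $|(\hat P_N-P)\tilde v|\le2\kappa\le C\sqrt{t\beta}$.

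Suppose that $K<N$. With $\lambda$ fixed, $\tilde v$ depends only on $f$, because additive constants cancel in $\bar v$. The map $f\mapsto\tilde v$ is $4$-Lipschitz in the supremum norm. By (8), $f$ is $A$-Lipschitz with $A=Ch^{1-d}\sqrt t$. The $A$-Lipschitz functions on $[0,1]$ that vanish at $0$ have uniform $\eta$-entropy at most $CA/\eta$. Hence the functions $\tilde v$ satisfy $\log N_{[\,]}(\eta)\le CA/\eta$.

Apply Lemma A.3 with $\varrho=Ch\sqrt t$. We have $\mathcal J\le\varrho+C\sqrt{A\varrho}\le C\varrho h^{-d/2}$, and therefore
$$\mathbb E\sup|(\hat P_N-P)\tilde v|\le C\big(\varrho h^{-d/2}N^{-1/2}+\kappa h^{-d}N^{-1}\big)\le C\sqrt{t\beta}.$$
This proves (7).

**Step 5: removing the localization.** Put $\Phi(\lambda)=\sup_{\mathcal U_\lambda}\Psi$ and $\hat\Phi(\lambda)=\sup_{\mathcal U_\lambda}\hat\Psi$. Both are finite, concave and continuous. Moreover $\Phi\le0=\Phi(0)\le\hat\Phi(0)$.

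Fix $\beta\le t\le d$ and a value of $\lambda$ with $\Phi(\lambda)\ge-t$. By (7) and Markov's inequality, with probability at least $1-C\sqrt{\beta/t}$ we have $|\hat\Psi-\Psi|\le t/4$ on $\mathcal B=\mathcal B(\lambda,3t)$. We claim that on this event
$$|\hat\Phi(\lambda)-\Phi(\lambda)|\le t/4.\tag{10}$$
Choose $u_0\in\mathcal U_\lambda$ with $\Psi(u_0)\ge-2t$. For any $u\in\mathcal U_\lambda\setminus\mathcal B$, the segment from $u_0$ to $u$ contains a point $u_1$ with $\Psi(u_1)=-3t$. Then $\hat\Psi(u_1)<\hat\Psi(u_0)$, and concavity gives $\hat\Psi(u)<\hat\Psi(u_0)$. Both suprema can thus be restricted to $\mathcal B$, which proves (10).

**Step 6: the utility multiplier.** Let $L>0$ satisfy $\Phi(L)\ge-t$. Concavity gives $\Phi(L/2)\ge-t$, so (10) holds at both $L/2$ and $L$ with probability at least $1-C\sqrt{\beta/t}$. On this event $\hat\Phi(L/2)\le t/4$, and $\hat\Phi\ge-5t/4$ on $[0,L]$ by concavity. Hence
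$$\hat\Phi(\lambda)\le2\hat\Phi(L/2)-\hat\Phi(L-\lambda)\le2t\qquad(0\le\lambda\le L).$$

If $\Phi$ takes the value $-t$, choose $L$ with $\Phi(L)=-t$. Then $\hat\Phi(L)<0\le\hat\Phi(0)$, so $\hat\Phi$ is negative beyond $L$. Otherwise every $L$ is allowed, and we let $L\to\infty$ in the decreasing events $\{\sup_{[0,L]}\hat\Phi\le2t\}$. In both cases Proposition 3.1 gives
$$\mathbb P\{\mathcal R(\hat P_N)>2t\}\le C\sqrt{\beta/t}.$$
This bound is trivial for $t<\beta$. It is also trivial for $t>d$, since $\mathcal R\le d$. Take $t=z\rho/2$. ∎

*Proof of Remark 3.2.* We first find $Q_1\in\mathcal F_{r,\epsilon-\sigma/2}$ with a bounded density. If $\max M>r$, mix a law in $\mathcal F_{r,\epsilon-\sigma}$ with a small mass at a maximizer of $M$, and then approximate weakly. The disparity is weakly continuous. If $\max M\le r$, then $PM\ge r$ forces $M\equiv r$, and weak approximation alone suffices.

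By Lemma A.2, on $\mathcal B(\lambda,t)$ we have $\alpha\sigma/2\le-Q_1u\le-Q_1v\le C'\sqrt t$, where $C'$ depends on the audit. This replaces (8), with $h=1$. Steps 2–6, using the entropy argument in Step 4, then apply with $\beta=1/N$. ∎

### A.4. Proofs of Lemma 4.1 and Theorem 3.2

*Proof of Lemma 4.1.* (i) The scores lie in $[1/4,3/4]$. Their gradients are bounded because $\partial_j\Lambda=n^{1-j}\psi'(nx_j)/8$ and $\delta n\le1$. A small $\kappa$ gives the required bounds on $M$. At $x_0$ we have $\pi_1-\pi_0=(\epsilon'-\sigma)_+\le\epsilon-\sigma$ and $M\ge r$, which proves the remaining claims.

(ii) The scores can differ only on the cubes $I_k$ and on $\{x_1>1/2\}$. On $I_k$ both lie in $[t_k,t_k+\delta]$. On $\{x_1>1/2\}$ both are at least $1/4+J\delta$. Thus for $\tau=t_k+\delta y$ with $0\le y<1$,
$$\mathbf 1\{\pi_1>\tau\}-\mathbf 1\{\pi_0>\tau\}=\mathbf 1\{\varphi_{k,1}>y\}-\mathbf 1\{\varphi_{k,0}>y\}.$$
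For $\tau\ge1/4+J\delta$ the left side is $\mathbf 1\{\Lambda\le\tau<\Lambda+\epsilon'b\}$, and for $\tau<1/4$ it is zero. Substituting in (3) gives the equality. The triangle inequality gives the lower bound.

(iii) Let $Q\in\mathcal F_{r,\epsilon}$. The utility constraint says that $\epsilon'Qb\ge\epsilon'-\sigma Q\phi$. Together with (ii), this gives
$$\delta G(Q)\le\delta G_0+\sigma Q(B(x_0,\ell)).$$
If $Q(B(x_0,\ell))\ge q$, every coupling of $\mu$ and $Q$ moves mass at least $q/2$ over distance at least $\ell$. This costs at least $cq^{1+2/d}$.

Otherwise $G(Q)\le G_0+\zeta$. For any choice of signs, $\sum_k\pm(\varphi_{k,1}-\varphi_{k,0})$ is $Cn$-Lipschitz, because the supports are disjoint. Therefore $\zeta\le G(\mu)-G(Q)\le Cn\,\mathcal W_2(\mu,Q)$. ∎

**Choice of parameters.** Let $n$ be the largest even integer with $n^d\le K$. For $N\ge N_0$ we have $K/4\le n^d\le N$. Given $\vartheta\in(0,1]$, put
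$$\zeta=\vartheta\sqrt{n^d/N},\qquad q=\vartheta\rho^{d/(d+2)}/8.$$
By (5), $\sigma q\le\vartheta s/8\le\delta\zeta$. Lemma 4.1(iii) then reads
$$G(\mu)\ge G_0+2\zeta\ \text{ and }\ \mu(B(x_0,2\ell))\le q/2\quad\Longrightarrow\quad\mathcal R(\mu)\ge c\vartheta^2\rho.\tag{11}$$

*Proof of Theorem 3.2.* Take $G_0=0$. The uniform law $P$ satisfies $\Delta(P)=\epsilon$ and $PM\ge r$.

Let $Z_k=N\hat P_N(\varphi_{k,1}-\varphi_{k,0})$ and $V=N/n^d\ge1$. The variable $Z_k$ is a sum of independent centered terms bounded by $1$, with $\mathbb EZ_k^2=cV$. Hence $\mathbb EZ_k^4\le CV^2$, and Hölder's inequality gives
$$\mathbb E|Z_k|\ge(\mathbb EZ_k^2)^{3/2}(\mathbb EZ_k^4)^{-1/2}\ge c\sqrt V.$$
Summing over $k$ gives $\mathbb EG(\hat P_N)\ge4\zeta$, if $\vartheta$ is a small enough constant.

Changing one observation changes $G(\hat P_N)$ by at most $2/N$. By the Efron–Stein inequality its variance is at most $2/N$. So $G(\hat P_N)\ge2\zeta$ except with probability $Cn^{-d}\le CN^{-c}$.

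Since $P(B(x_0,2\ell))\le q/4$, Chebyshev's inequality gives $\hat P_N(B(x_0,2\ell))\le q/2$ except with probability $4/(Nq)\le CN^{-2/(d+2)}$. Now apply (11). ∎

### A.5. Proof of Theorem 3.3

**Part (i).** Theorem 3.1 controls the type I error. Suppose that $R=\mathcal R(P)\ge8z\rho$. By duality, choose $u\in\mathcal U$ with $P(H(2u))\ge R/2$. Evaluating at the minimizer for $v=Hu$ gives $H(2u)\le2v-g^2$. Since $Pv\le R$, it follows that $Pv\ge R/4$ and $Pg^2\le2R$.

The Poincaré inequality gives $\operatorname{Var}_P(v)\le CR$. As $\mathcal R(\hat P_N)\ge\hat P_Nv$, Chebyshev's inequality yields
$$\mathbb P\{\mathcal R(\hat P_N)\le z\rho\}\le\mathbb P\{\hat P_Nv\le R/8\}\le\frac C{NR}\le\frac Cz.$$

**Part (ii).** Let $L$ be the least even integer that is at least $2\log N$. Take $\nu_0,\nu_1$ from Lemma A.4, and put $e_i=\int|\xi|\,d\nu_i$ and $\omega=e_1-e_0\ge c/\log N$.

Let $n$ be as in Appendix A.4, and put $\eta=\frac14\sqrt{n^d/N}\le\frac14$. For $\xi\in[-1,1]^J$, let $P_\xi\in\mathcal D$ have density
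$$1+\eta\sum_k\xi_k(\mathbf 1_{B_{k,1}}-\mathbf 1_{B_{k,0}}).$$
With $\bar\varphi=\int\varphi_0\in(0,1)$, we have $G(P_\xi)=\eta\bar\varphi J^{-1}\sum_k|\xi_k|$. Use the audit of Section 4 with
$$G_0=\eta\bar\varphi(e_0+\omega/4),\qquad\vartheta=\bar\varphi\omega/16,$$
so that $\zeta=\eta\bar\varphi\omega/4$. This choice is allowed because $\delta G_0\le(n^dN)^{-1/2}/32\le s\le\epsilon$, where the last step uses (5) and $\epsilon\ge1/N$.

*Separation.* For every $\xi$ we have $P_\xi b=1$, and so $P_\xi M\ge r$. The difference $P_\xi(\varphi_{k,1}>y)-P_\xi(\varphi_{k,0}>y)$ does not change sign as $y$ varies. Lemma 4.1(ii) therefore gives $\Delta(P_\xi)=\epsilon'+\delta G(P_\xi)$. Thus $P_\xi$ is in the null whenever $G(P_\xi)\le G_0$. Also $P_\xi(B(x_0,2\ell))\le q/2$.

Draw the $\xi_k$ independently from $\nu_i$. By Chebyshev's inequality, $J^{-1}\sum_k|\xi_k|$ is within $\omega/4$ of $e_i$ except with probability $16/(J\omega^2)\le CN^{-c}$. For $i=0$ this puts $P_\xi$ in the null. For $i=1$ it gives $G(P_\xi)\ge G_0+2\zeta$, and hence $\mathcal R(P_\xi)\ge c\rho/\log^2N$ by (11).

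*Indistinguishability.* It remains to show that the two mixture laws of the data are within $1/N$ in total variation. The law of $(S,W,Y)$ given $X$ does not depend on $\xi$, so it suffices to consider the covariates.

Record which pair $B_{k,0}\cup B_{k,1}$, if any, contains each observation. The law of this allocation does not depend on $\xi$. Give each observation in a pair the sign $z_i=+1$ if it lies in $B_{k,1}$, and $z_i=-1$ otherwise. Given the allocation and the signs, the law of the positions does not depend on $\xi$ either.

Condition on the allocation, with $N_k$ points in pair $k$. Under either prior $\nu$, the sign vectors of different pairs are independent. Relative to uniform signs, the sign vector of pair $k$ has density
$$\int\prod_{i=1}^{N_k}(1+\eta\xi z_i)\,d\nu(\xi)=\sum_{A\subset\{1,\dots,N_k\}}\eta^{|A|}\Big(\int\xi^{|A|}d\nu\Big)\prod_{i\in A}z_i.$$
The monomials are orthonormal, and the coefficients for $\nu_0$ and $\nu_1$ agree when $|A|\le L$. The total variation distance for this pair is therefore at most $\big(\sum_{j>L}\binom{N_k}j\eta^{2j}\big)^{1/2}$.

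We have $\mathbb E\binom{N_k}j\le(N/n^d)^j$ and $N\eta^2/n^d=1/16$. Summing over $k$ and applying Jensen's inequality bounds the distance between the mixtures by
$$J\Big(\sum_{j>L}16^{-j}\Big)^{1/2}\le N4^{-L}\le1/N.$$
The two prior-averaged errors of any test thus sum to at least $1-1/N$. Removing the exceptional prior events costs at most $CN^{-c}$. ∎

### A.6. Proof of Theorem 3.4

Fix $0<t\le d$. Let $\Gamma_t$ be the set of laws of $(X,X')$ on $\mathcal X^2$ with $X\sim P$ and $\mathbb E|X-X'|^2\le t$. Given one of them, extend the sample to independent pairs $(X_i,X_i')$. Let $Q$ be the law of $X'$, and let $\hat Q_N$ be the empirical law of the $X_i'$. Then $\mathbb E\mathcal W_2^2(\hat P_N,\hat Q_N)\le t$. We choose the coupling so that $\hat Q_N$ is likely to be feasible.

**A common estimate.** Suppose that the coupling minimizes $Qu$ over $\Gamma_t$, for a continuous function $u$. The cost constraint is strictly feasible, so it has a Lagrange multiplier $\omega\ge0$. Thus $\omega\,\mathbb E|X-X'|^2=\omega t$, and $X'$ almost surely attains the minimum at $x=X$ in
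$$v(x):=\min_{y\in\mathcal X}\{u(y)+\omega|x-y|^2\}.$$
Put $\nu=\omega\sqrt t$. Then $P|\nabla v|^2\le4\nu^2$ and $u(X')=v(X)-\omega|X-X'|^2$. Using $v\le u$, the Poincaré inequality and $|X-X'|^2\le d$, we get
$$Qu\le Pu-\nu\sqrt t,\qquad\operatorname{Var}_Q(u)\le C\nu^2.\tag{12}$$

**Part (i).** Take $u=r-M$. By (12) and Chebyshev's inequality, $\mathbb P\{\hat Q_NM<r\}\le C/(Nt)$. If $\nu=0$, this probability is zero. Hence
$$\mathbb P\{N\mathcal R^{\rm util}(\hat P_N)>z\}\le Nt/z+C/(Nt).$$
Only $1\le z\le dN$ needs proof. In that range take $t=z^{2/3}/N$.

**Part (ii).** Both $\Gamma_t$ and the set of $1$-Lipschitz functions vanishing at $0$ are compact and convex. By (3) and the minimax theorem, there are a coupling and a function $u=f\circ\pi_1-f\circ\pi_0$, with $\operatorname{Lip}(f)\le1$, such that $Qu=\Delta(Q)$ and the coupling minimizes $Qu$ over $\Gamma_t$. We claim that
$$\mathbb P\{\Delta(\hat Q_N)>\epsilon\}\le C/(\epsilon\sqrt{Nt}).\tag{13}$$
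If $\Delta(Q)\le\epsilon/2$, this follows from $\mathbb E|\Delta(\hat Q_N)-\Delta(Q)|\le N^{-1/2}$ and Markov's inequality. So assume that $Qu>\epsilon/2$.

Put $D=\pi_1-\pi_0$. After exchanging the groups if necessary, $P(D<0)\le1/2$. Since $v\le u=0$ on $\{D=0\}$, the function $F=v_+\mathbf 1\{D<0\}$ is Lipschitz, with $|\nabla F|\le|\nabla v|$ almost everywhere. It vanishes with $P$-probability at least $1/2$, so $PF^2\le2\operatorname{Var}_P(F)\le C\nu^2$.

On the event $D(X')<0$ we have $u(X')\le F(X)$. Indeed, if $D(X)<0$, then $u(X')\le v(X)\le F(X)$. If $D(X)\ge0$, the segment from $X$ to $X'$ contains a zero of $D$. There $u$ vanishes, so the optimality of $X'$ gives $u(X')\le0$. Together with (12), this yields
$$q:=Q(D<0)\le Q(u\le\epsilon/4)+P(F>\epsilon/4)\le C\nu^2/\epsilon^2.\tag{14}$$

Let $A_\tau=\{\pi_0\le\tau<\pi_1\}$ and $E_\tau=\{\pi_1\le\tau<\pi_0\}$. For every law $\mu$,
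$$\Delta(\mu)=\mu D+2\int_0^1\big(\mu(E_\tau)-\mu(A_\tau)\big)_+\,d\tau.\tag{15}$$
We bound the upward fluctuation of each term.

For the first term, note that $D-u\ge0$ on $\{D\ge0\}$, that $|D-u|\le2$, and that $Q(D-u)\le0$. Hence $Q|D-u|\le4q$ and $Q(D-u)^2\le8q$. By (12), $\operatorname{Var}_Q(D)\le C(\nu^2+q)$.

For the second term, put $\theta=\min\{1,Q(E_\tau)/Q(A_\tau)\}$, with $\theta=1$ if $Q(A_\tau)=0$. Let $F_\tau=\mathbf 1_{E_\tau}-\theta\mathbf 1_{A_\tau}$. The integrand in (15) is at most $(\mu F_\tau)_+$, with equality at $\mu=Q$. Moreover $QF_\tau^2\le2Q(E_\tau)\le2q$.

These two bounds and (14) give
$$\mathbb E\big(\Delta(\hat Q_N)-\Delta(Q)\big)_+\le\frac{C(\nu+\sqrt q)}{\sqrt N}\le\frac{C\nu}{\epsilon\sqrt N}.$$
Since $Pu\le\Delta(P)\le\epsilon$, (12) gives $\Delta(Q)\le\epsilon-\nu\sqrt t$. Markov's inequality proves (13). If $\nu=0$, the probability in (13) is zero.

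Finally,
$$\mathbb P\{N\epsilon^2\mathcal R^{\rm fair}(\hat P_N)>z\}\le N\epsilon^2t/z+C/(\epsilon\sqrt{Nt}).$$
Only $1\le z\le dN\epsilon^2$ needs proof. In that range take $t=z^{2/3}/(N\epsilon^2)$. ∎

## Appendix B. Extension to Bounded Higher Derivatives

**Proposition B.1.** Fix an integer $p\ge1$ and $\epsilon\in(0,1/20]$, and put $E=d(3d-2)+2(p-1)(d+2)$. There is a sequence of smooth audits with tolerance $\epsilon$, indexed by $N$ and satisfying (F), for which the derivatives of $\pi_0,\pi_1,M$ up to order $p$ are uniformly bounded, the uniform law $P$ is in the null, and
$$\mathbb P\big\{N\mathcal R(\hat P_N)\ge cN^{(d-2)^2/E}\big\}\to1.$$
Here the constants may also depend on $p$.

*Proof.* In Section 4, multiply both $\Lambda-1/4$ and $\delta$ by $n^{1-p}$. The derivatives of the scores up to order $p$ are then bounded, and a small $\kappa$ bounds those of $M$. The proof of Lemma 4.1 is unchanged.

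Take $\sigma=\epsilon$, $G_0=0$ and an even $n$ of order $N^{(d-2)/E}$, so that $n^d\le N$ for large $N$. Take $\zeta$ as in the proof of Theorem 3.2, and put $q=\delta\zeta$. Then $q$ has order $n^{1-p-d/2}N^{-1/2}$. Both $\zeta^2/n^2$ and $q^{1+2/d}$ have order $N^{-1+(d-2)^2/E}$.

As in that proof, the hypotheses of Lemma 4.1(iii) hold for $\hat P_N$ except with probability $Cn^{-d}+4/(Nq)$, which tends to zero. ∎

We do not know whether this exponent is sharp for $p\ge2$.
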